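# EXACT FORMULAS FOR THE COMPLEX AND REAL STABILITY DISTANCES OF A SYMPLECTIC MATRIX IN THE FROBENIUS NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a symplectic matrix that is either hyperbolic or strongly stable. We determine the smallest Frobenius norm of a Hamiltonian matrix $\Omega$ for which $e^{\Omega}A$ loses this property. For complex $\Omega$, this distance is one explicit function, the same for all $A$ and all dimensions, of an angle that is read off from the Cayley transform of $A$. Every minimizer has rank 2. For real $A$ and real $\Omega$, we give a formula in terms of two scalar parameters and the largest eigenvalue of a real symmetric matrix. Every minimizer then has rank 2 or 4. The real distance is at most $\sqrt2$ times the complex one, neither exceeds $1.910\ldots$, and both constants are best possible.

**Key words.** Symplectic pseudospectrum, real stability radius, strong stability, Cayley transform, matrix nearness problem.

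**AMS subject classifications.** 15A18, 15A60, 65F15, 93D09

## 1. Introduction.

Let $n=2d$ and $J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}$. A matrix $A\in\mathbb C^{n\times n}$ is *symplectic* if $A^*JA=J$, and $\Omega$ is *Hamiltonian* if $\Omega=JS$ with $S$ hermitian. Symplectic matrices preserve the hermitian form $[x,y]=-i\,x^*Jy$ of signature $(d,d)$. A vector $y\neq0$ with $[y,y]=0$ is called *neutral*.

A symplectic matrix is *hyperbolic* if it has no eigenvalue of unit modulus, and *strongly stable* if it has no neutral eigenvector. In the latter case it is diagonalizable and its eigenvalues have unit modulus. Each of them is of *positive* or *negative type*, according to the sign of the form on its eigenspace. By the Krein–Gelfand–Lidskii theorem [YS75, Ch. III], a real or complex symplectic matrix fails to be strongly stable exactly when it is a limit of such matrices with eigenvalues off the unit circle.

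Guglielmi, Kressner and Lubich [GKL13] introduced the symplectic pseudospectrum formed by the eigenvalues of $e^\Omega A$, with $\Omega$ Hamiltonian and $\|\Omega\|_F\le\varepsilon$. They used it to treat two nearness problems:

(A) *For hyperbolic $A$, minimize $\|\Omega\|_F$ such that $e^\Omega A$ is not hyperbolic.*

(B) *For strongly stable $A$, minimize $\|\Omega\|_F$ such that $e^\Omega A$ is not strongly stable.*

Throughout, $\mathcal S$ denotes the set of hyperbolic matrices in case (A) and the set of strongly stable matrices in case (B). For $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $A\in\mathcal S\cap\mathbb K^{n\times n}$ we put

$$\varepsilon_{\mathbb K}(A)=\inf\{\|\Omega\|_F:\ \Omega\in\mathbb K^{n\times n}\text{ Hamiltonian},\ e^\Omega A\notin\mathcal S\}. \tag{1.1}$$

The method of [GKL13] approximates $\varepsilon_{\mathbb C}(A)$ by a gradient flow nested in an iteration on $\varepsilon$. It finds local extremizers, whose rank is shown to be at most 4 for small $\varepsilon$. The perturbations are complex even when $A$ is real, as it is for the Riccati equation and the numerical integrators considered there. This leads to our question:

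*How much larger must $\Omega$ be if it is required to be real, and can the two distances be written down exactly?*

We answer both parts, for (A) and (B), with no smallness or genericity assumption. With the elementary function $\Phi$ of (3.1), we show that

$$\varepsilon_{\mathbb C}(A)=\Phi(\tau),\qquad \tau=\tau(A)=\min\{|t|:\ t\in\mathbb R,\ e^{tJ}A\notin\mathcal S\}. \tag{1.2}$$

In case (A), the angle is given by $\cot(\tau/2)=\max_{|z|=1}\|(zI+A)(zI-A)^{-1}\|_2$. The real distance involves a second angle and is given by formula (5.2). It satisfies the sharp bound $\varepsilon_{\mathbb R}\le\sqrt2\,\varepsilon_{\mathbb C}$.

For unstructured matrices, the ratio of the real to the complex stability radius is unbounded [HP05]. The real radius is given by the formula of Qiu et al. [QBR95] in the spectral norm, and [GGMO17] computes upper bounds in the Frobenius norm. When a real matrix has a real nearest matrix is discussed for general nearness problems in [NP26, Remark 1.11]. The linear analogues of (A) and (B) for Hamiltonian matrices are studied in [ABKMM11, GKL15], and the shifts by multiples of $J$ in [ABKMM11] are the counterpart of the curve $e^{tJ}A$. For symplectic matrices, [GS01] gives numerical criteria for structural stability, and [Me26] describes the generic effect of low-rank perturbations. We know of no earlier formula for (1.1). We do not treat the distance $\|B-A\|_F$ in the ambient space, which is also considered in [GKL13].

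Section 2 deals with rank-one perturbations, and Section 3 with perturbations that act in one or two planes. In Section 4 we prove that all minimizers are of the latter kind. The formulas follow in Section 5, and Section 6 returns to the two applications.

We use two standard facts of Krein's theory, see [YS75, Ch. III] and [Ek90, Ch. I].

**Lemma 1.1.** *Let $B$ be symplectic.*

1. *The form $[\cdot,\cdot]$ is nondegenerate on the spectral subspace of any set of eigenvalues of unit modulus. Hence, if it is semidefinite there, it is definite.*
2. *Let $Z$ be hermitian and let $e^{hJZ}B$ be strongly stable for $h$ in an interval. Then its eigenvalues can be written as $e^{i\theta_j(h)}$, each of constant type, with $\dot\theta_j=y_j^*Zy_j/[y_j,y_j]$ for a corresponding eigenvector $y_j$.*

Thus, for $Z\succeq0$, eigenvalues of positive type move counterclockwise and those of negative type move clockwise.

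We call a symplectic matrix *critical* if it has a neutral eigenvector to an eigenvalue of unit modulus. Critical matrices do not belong to $\mathcal S$. Eigenvectors to eigenvalues off the unit circle are always neutral. Passing to limits of unit eigenvectors therefore shows that $\mathcal S$ is open in the symplectic group and that its boundary points are critical. Moreover, $\mathcal S$ is invariant under symplectic similarity, inversion and change of sign. In particular,

$$e^{JS}A\in\mathcal S\iff e^{-JS}A^{-1}\in\mathcal S. \tag{1.3}$$

We write $\mathcal H_{\mathbb K}$ for the hermitian matrices in $\mathbb K^{n\times n}$, with the inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$.

## 2. The Cayley transform and rank-one perturbations.

For symplectic $B$ and a point $z=e^{i\theta}$ that is not an eigenvalue, let

$$C_B(z)=(zI+B)(zI-B)^{-1}J,\qquad N=(zI-B)^{-1}J.$$

From $B^*=JB^{-1}J^{-1}$ we find that $C_B(z)$ is hermitian and that $N^*=zB(zI-B)^{-1}J$. We also have $C_{B^{-1}}(z)=-C_B(\bar z)$. For $x\neq0$ and $y=Nx$,

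$$2zy=(C_B(z)+J)x,\qquad 2By=(C_B(z)-J)x, \tag{2.1}$$

and differentiation gives

$$\frac{d}{d\theta}\,x^*C_B(e^{i\theta})x=-2[y,y],\qquad \frac{d}{dh}\,C_{e^{hJZ}B}(z)\Big|_{h=0}=2NZN^*. \tag{2.2}$$

Since $\cot(t/2)I\pm J=e^{\pm tJ/2}/\sin(t/2)$, it follows from (2.1) that

$$C_B(z)x=\cot(t/2)\,x\quad\Longrightarrow\quad e^{tJ}By=zy. \tag{2.3}$$

Let $C^{\mathbb C}_B=C_B$, and let $C^{\mathbb R}_B=\operatorname{Re}C_B$ be the entrywise real part. Then $x^*C_B^{\mathbb K}x=x^*C_Bx$ for $x\in\mathbb K^n$.

A *closing gap* of a strongly stable matrix is an open arc of the unit circle, free of eigenvalues, that runs counterclockwise from an eigenvalue of positive type to one of negative type. Both types occur, so there is at least one closing gap. For $B\in\mathcal S\cap\mathbb K^{n\times n}$ we define

$$\mu_{\mathbb K}(B)=\begin{cases}\ \displaystyle\max_{|z|=1}\ \lambda_{\max}\big(C^{\mathbb K}_B(z)\big)&\text{in case (A)},\\[2mm] \ \displaystyle\max_{\Gamma\text{ closing gap}}\ \min_{z\in\Gamma}\ \lambda_{\max}\big(C^{\mathbb K}_B(z)\big)&\text{in case (B)},\end{cases} \tag{2.4}$$

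and $\gamma_{\mathbb K}(B)=2\operatorname{arccot}\mu_{\mathbb K}(B)\in(0,2\pi)$. For $B\notin\mathcal S$ we set $\gamma_{\mathbb K}(B)=0$.

**Lemma 2.1.** *Let $B\in\mathcal S\cap\mathbb K^{n\times n}$. The extrema in (2.4) are attained. At an optimal point $z$ there is a unit vector $w\in\mathbb K^n$ such that $C^{\mathbb K}_B(z)w=\mu_{\mathbb K}(B)\,w$ and $y=Nw$ is neutral.*

*Proof.* Attainment is clear in case (A). In case (B), let $\lambda$ be an endpoint of a closing gap and $P$ its spectral projector. Choose $x\in\mathbb K^n$ with $PJx\ne0$. As $z\to\lambda$,

$$[Nx,Nx]=\frac{[PJx,PJx]}{|z-\lambda|^2}\,(1+o(1)).$$

The numerator is positive at the initial endpoint and negative at the terminal one. By (2.2), $x^*C_B(z)x\to+\infty$ within the gap in both cases. So the minimum is attained in the interior.

In either case, the optimal $z$ is a local extremum of $\lambda_{\max}(C_B^{\mathbb K})$. The two one-sided derivatives of this function are the extreme eigenvalues of the compression of $dC_B^{\mathbb K}/d\theta$ to the leading eigenspace. Hence this compression is not definite, and its quadratic form vanishes at a unit vector $w\in\mathbb K^n$ of that eigenspace. By (2.2), $Nw$ is neutral. □

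**Lemma 2.2.** *Let $B\in\mathbb K^{n\times n}$ be symplectic, let $w\in\mathbb K^n$ be a neutral unit vector, and let $0\le\gamma<\pi$. If $\big(I+2\tan(\gamma/2)Jww^*\big)B\notin\mathcal S$, then $\gamma\ge\gamma_{\mathbb K}(B)$.*

*Proof.* We may assume $B\in\mathcal S$. Put $B(\kappa)=(I+2\kappa Jww^*)B=e^{2\kappa Jww^*}B$, and let $\kappa_0>0$ be the first value with $B(\kappa_0)\notin\mathcal S$. It suffices to show $\kappa_0\,\mu_{\mathbb K}(B)\ge1$. Suppose the contrary. Since $w^*Jw=0$,

$$\det(zI-B(\kappa))=\det(zI-B)\,\big(1-\kappa\,w^*C_B(z)w\big). \tag{2.5}$$

In case (A), this does not vanish for $|z|=1$ and $\kappa=\kappa_0$, which is a contradiction.

In case (B), mark a minimizing point in each closing gap. By (2.5), no marked point is an eigenvalue of $B(\kappa)$ for $0\le\kappa\le\kappa_0$. Going counterclockwise from one marked point to the next, we meet first the eigenvalues of $B$ of negative type and then those of positive type. Mark a further point between these two groups. By Lemma 1.1, neither group moves towards it as $\kappa$ increases.

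The marked points therefore stay off the spectrum up to $\kappa=\kappa_0$. For $\kappa<\kappa_0$, they divide the circle into arcs containing eigenvalues of one type each. The spectral subspaces of $B(\kappa_0)$ for these arcs are limits of definite subspaces, and hence definite by Lemma 1.1. So $B(\kappa_0)$ is strongly stable, again a contradiction. □

## 3. Planar perturbations.

For $0<\omega<\pi$ we define $k,a,b>0$, $t\in(0,\pi)$ and $\Phi(t)>0$ by

$$\begin{gathered}k^4=\frac{\omega+\sin\omega}{\omega-\sin\omega},\qquad a=\omega k,\qquad b=\frac{\omega}{k},\qquad \tan\frac t2=k\tan\frac\omega2,\\ \Phi(t)^2=a^2+b^2=\frac{2\omega^3}{\sqrt{\omega^2-\sin^2\omega}}.\end{gathered} \tag{3.1}$$

We also set $\Phi(0)=0$, and $\Phi(t)=\infty$ for $t\ge\pi$.

**Lemma 3.1.** *The map $\omega\mapsto t$ is an increasing bijection of $(0,\pi)$. The function $\Phi$ is strictly increasing on $[0,\pi)$, and $\Phi(\pi/2)<2$. As $t\to0$, we have $\Phi(t)=2\tan(t/2)+O(t^5)$ and $b\sim t^3/12$.*

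*Proof.* The function $f(\omega)=(\omega-\sin\omega)/\omega^3=\frac12\int_0^1(1-s)^2\cos(\omega s)\,ds$ is positive and decreasing on $(0,\pi)$. Monotonicity now follows from

$$\tan^4\frac t2=\frac{\omega(\omega+\sin\omega)}{f(\omega)}\Big(\frac{\tan(\omega/2)}{\omega}\Big)^4,\qquad \frac4{\Phi^{4}}=\frac{f(\omega)}{\omega^2}\Big(1+\frac{\sin\omega}{\omega}\Big).$$

The first expression runs from $0$ to $\infty$. For $\omega=1$ we have $\tan(t/2)=1.008\ldots>1$ and $\Phi^2=2/\cos1<4$. The expansions follow from $a^4=12\omega^2+O(\omega^4)$ and $ab=\omega^2$. □

Numerically, $\Phi(\pi/2)=1.910\ldots$, with $\omega=0.987\ldots$.

If $w$ is a neutral unit vector, then $w$ and $Jw$ are orthonormal. For $0<t<\pi$ we put

$$S(t,w)=a\,ww^*+b\,(Jw)(Jw)^*,\qquad S(-t,w)=-S(t,w),\qquad S(0,w)=0.$$

For $S=S(t,w)$ with $t>0$ we have $\|S\|_F=\Phi(t)$ and $e^{sJS}w=\cos(\omega s)w+k\sin(\omega s)Jw$. Consequently, for all $|t|<\pi$,

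$$e^{\pm JS/2}w=r\,e^{\pm tJ/2}w \tag{3.2}$$

with the same $r>0$ for both signs. This gives the following construction.

**Lemma 3.2.** *Let $u_1,u_2\in\mathbb K^n$ be such that $u_1,Ju_1,u_2,Ju_2$ are mutually orthogonal, and let $|t_1|,|t_2|<\pi$. Then*

$$S=\sum_{j:\,u_j\neq0}S\big(t_j,\ e^{t_jJ/2}u_j/\|u_j\|\big)\in\mathcal H_{\mathbb K}$$

*satisfies $e^{JS}u_j=e^{t_jJ}u_j$ for $j=1,2$, and $\|S\|_F^2\le\Phi(|t_1|)^2+\Phi(|t_2|)^2$.*

*Proof.* The two terms act in orthogonal planes that are invariant under $J$. Apply (3.2) in each plane. □

We next obtain upper bounds that are independent of $A$.

**Lemma 3.3.** *Let $A\in\mathcal S$. Then $\tau\le\pi/2$ and $\varepsilon_{\mathbb C}(A)\le\Phi(\tau)$. If $A$ is real, then $\nu=\max\{\|C_A(1)\|_2,\|C_A(-1)\|_2\}$ is at least $1$, and*

$$\varepsilon_{\mathbb R}(A)\le\sqrt2\,\Phi(\tau),\qquad \varepsilon_{\mathbb R}(A)\le\Phi(2\operatorname{arccot}\nu)\le\Phi(\pi/2).$$

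*Proof.* Suppose $e^{tJ}A\in\mathcal S$ for all $|t|\le\pi/2$. Since $e^{\pi J}=-I$, this then holds for all real $t$. In case (A), this contradicts (2.3) for an eigenvector of $C_A(1)$. In case (B), Lemma 1.1 shows that the two types move in opposite directions with speed at least 1, so they must meet. Hence $\tau\le\pi/2$.

For some $t=\pm\tau$, the matrix $e^{tJ}A$ lies on the boundary of $\mathcal S$. So $e^{tJ}Ay=zy$ with $y$ neutral and $|z|=1$. Lemma 3.2 with $u_1=Ay$, $u_2=0$ and $t_1=t$ gives $e^{JS}Ay=zy$ with $\|S\|_F\le\Phi(\tau)$.

Now let $A$ be real. Multiplying $y$ by a scalar, we can arrange that $Ay=u_1+iu_2$ with real orthogonal $u_1,u_2$. Neutrality means $u_1^TJu_2=0$. Lemma 3.2 with $t_1=t_2=t$ yields the first bound on $\varepsilon_{\mathbb R}$.

Real vectors are neutral, so $\pm1$ are not eigenvalues of $A$. With $K=(I+A)(I-A)^{-1}$ we have $C_A(1)=KJ$ and $C_A(-1)=K^{-1}J$, whence $\nu\ge1$. One of these two real symmetric matrices has an eigenvalue $\pm\nu$. By (2.3), $e^{tJ}Ay=\pm y$ for a real $y\neq 0$ and $|t|=2\operatorname{arccot}\nu$. Apply Lemma 3.2 with $u_1=Ay$ and $u_2=0$. □

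In particular, the infimum in (1.1) is attained, and $0<\varepsilon_{\mathbb K}(A)<2$.

## 4. Extremizers.

### 4.1. The derivative of the exponential.

For $S,X\in\mathcal H_{\mathbb K}$ let

$$G_S(X)=\int_{-1/2}^{1/2}e^{sJS}X\,(e^{sJS})^*\,ds .$$

The optimality condition will take the form $S=G_S(M)$, a symmetrized version of [GKL13, (3.10)]. The next lemma replaces the argument for small $\varepsilon$ in [GKL13, Lemma 3.4] by an estimate that covers the whole range left by Lemma 3.3.

**Lemma 4.1.** *Let $S,S'\in\mathcal H_{\mathbb K}$ have Frobenius norm at most $2$. Then $G_S$ is invertible, and $M=G_S^{-1}(S)$ satisfies*

$$\|G_S(M)-G_{S'}(M)\|_F\le0.89\,\|S-S'\|_F .$$

*Proof.* We have $G_S=g(L_S)$, where

$$g(x)=\frac{\sinh(x/2)}{x/2},\qquad L_S(X)=JSX-XSJ.$$

The matrix $L_S(X)J$ is the commutator of $JS$ and $XJ$. The Böttcher–Wenzel inequality $\|PQ-QP\|_F\le\sqrt2\,\|P\|_F\|Q\|_F$, valid for all complex square matrices [BW08], gives $\|L_S\|\le\sqrt2\,\|S\|_F\le2\sqrt2$.

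For $|x|<2\pi$ we have

$$\frac1{g(x)}=1+\sum_{j\ge1}c_jx^{2j},\qquad 1+\sum_{j\ge1}|c_j|x^{2j}=\frac{x/2}{\sin(x/2)}.$$

So $G_S$ is invertible, $M-S$ lies in the range of $L_S$, and

$$\|M-S\|_F\le\Big(\frac{\sqrt2}{\sin\sqrt2}-1\Big)\|S\|_F\le0.432\,\|S\|_F.$$

By cyclicity of the trace, $\langle S,L_S(X)\rangle=0$ for all $X$. Thus $M-S$ is orthogonal to $S$, and

$$\|M\|_F\le2\sqrt{1+0.432^2}<2.18.$$

Since $g$ has nonnegative Taylor coefficients, $\|G_S-G_{S'}\|\le g'(2\sqrt2)\,\|L_{S-S'}\|$. Here

$$g'(2\sqrt2)=\tfrac14\big(\sqrt2\cosh\sqrt2-\sinh\sqrt2\big)<0.287.$$

It remains to note that $0.287\cdot\sqrt2\cdot2.18<0.89$. □

### 4.2. The optimality condition.

Let $\Omega=JS$ be a minimizer in (1.1), and put

$$M=G_S^{-1}(S)\neq0,\qquad B=e^{JS/2}Ae^{JS/2}.$$

The matrix $B$ is symplectically similar to $e^{JS}A$, which lies on the boundary of $\mathcal S$. Fix any $z$ with $|z|=1$ for which $By=zy$ has a neutral solution $y$. If $\mathbb K=\mathbb R$ and $z=\pm1$, we choose $y$ real. Let

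$$V=\mathbb Cy\quad\text{if }\mathbb K=\mathbb C,\qquad V=\operatorname{span}_{\mathbb R}\{\operatorname{Re}y,\operatorname{Im}y\}\quad\text{if }\mathbb K=\mathbb R.$$

Then $JV$ is orthogonal to $V$. The dimension of $V$ over $\mathbb K$ is 2 if $\mathbb K=\mathbb R$ and $z\ne\pm1$, and 1 otherwise.

The eigenvalue $z$ is multiple, so perturbation theory for simple eigenvalues does not apply. We use monotonicity instead.

**Lemma 4.2.** *The matrix $M$ is semidefinite, and its range is $V$.*

*Proof.* For $\Delta\in\mathcal H_{\mathbb K}$, the identity $e^{-sJS}J=J(e^{sJS})^*$ gives

$$\frac d{dh}e^{J(S+h\Delta)}\Big|_{h=0}=e^{JS/2}\,J\,G_S^*(\Delta)\,e^{JS/2},$$

where $G_S^*$ is the adjoint of $G_S$. By the inverse function theorem, for small $Z\in\mathcal H_{\mathbb K}$ there is $\Sigma(Z)=S+(G_S^*)^{-1}(Z)+O(\|Z\|_F^2)$ in $\mathcal H_{\mathbb K}$ with

$$e^{J\Sigma(Z)}=e^{JS/2}e^{JZ}e^{JS/2}.$$

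The matrix $e^{J\Sigma(Z)}A$ is symplectically similar to $e^{JZ}B$, and $\|\Sigma(Z)\|_F^2=\|S\|_F^2+2\langle M,Z\rangle+O(\|Z\|_F^2)$. Since $S$ is minimal, there is a constant $c$ such that for all small $Z$,

$$e^{JZ}B\notin\mathcal S\quad\Longrightarrow\quad\langle M,Z\rangle\ge-c\,\|Z\|_F^2. \tag{4.1}$$

Suppose that $M$ is indefinite. Then there are $Z_0\succ0$ and $Z_1\prec0$ in $\mathcal H_{\mathbb K}$ with $\langle M,Z_0\rangle<0$ and $\langle M,Z_1\rangle<0$. Put $Z_r=(1-r)Z_0+rZ_1$. By (4.1),

$$B_{h,r}=e^{hJZ_r}B\in\mathcal S\qquad\text{for all }0\le r\le1\text{ and all sufficiently small }h>0.$$

In case (A), fix $\zeta$ on the unit circle outside the spectrum of $B$. For symplectic $B'$ near $B$, the hermitian matrix

$$H(B')=C_{B'}(\zeta)-\frac{\zeta+z}{\zeta-z}\,J$$

is singular exactly when $z$ is an eigenvalue of $B'$. By (2.2), $H(B_{h,0})\succ H(B)\succ H(B_{h,1})$ for small $h$. As $H(B)$ is singular, the two outer matrices have different numbers of positive eigenvalues. Hence $H(B_{h,r})$ is singular for some $r$, although $B_{h,r}$ is hyperbolic. This is a contradiction.

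In case (B), consider the eigenvalues of $B_{h,r}$ that tend to $z$ as $h\to0$. For $r=0$, Lemma 1.1 shows that those of positive type lie counterclockwise from $z$ and those of negative type lie clockwise from it. For $r=1$ the order is reversed. But eigenvalues of opposite type cannot pass each other as $r$ varies. So only one type occurs, and the spectral subspace of these eigenvalues is definite. Letting $h\to0$ and using Lemma 1.1, we find that the spectral subspace of $B$ for $z$ is definite. This contradicts the neutrality of $y$.

Thus $M$ is semidefinite. If $x\in\mathbb K^n$ is orthogonal to $V$, then $e^{hJxx^*}By=zy$ for all real $h$. By (4.1), $x^*Mx=0$, and hence $Mx=0$. So the range of $M$ is contained in $V$.

Finally, for every $Z\in\mathcal H_{\mathbb K}$ and all real $h$, the matrix

$$e^{hJZ}Be^{-hJZ}=e^{hJZ}e^{-hJB^{-*}ZB^{-1}}B$$

lies outside $\mathcal S$. By (4.1), $\langle M,Z-B^{-*}ZB^{-1}\rangle=0$, that is, $BMB^*=M$. The range of $M$ is therefore a nonzero $B$-invariant subspace of $V$ over $\mathbb K$. The only such subspace is $V$. □

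### 4.3. Rank-2 and rank-4 property.

Replacing $(A,S)$ by $(A^{-1},-S)$, as (1.3) allows, changes $B$ into $B^{-1}$ and $M$ into $-M$. We may therefore normalize $M\succeq0$.

**Theorem 4.3.** *Let $JS$ be a minimizer in (1.1), normalized so that $M\succeq0$, and let $\ell=\dim V$. Then*

$$S=\sum_{j=1}^{\ell}S(t_j,w_j)$$

*with angles $0<t_j<\pi$ and an orthonormal basis $w_1,\dots,w_\ell$ of $V$. Moreover, there are $\eta_j\in\mathbb C$ such that*

$$v=\sum_j\eta_j\,e^{t_jJ/2}w_j\ \text{ is neutral},\qquad Av=z\sum_j\eta_j\,e^{-t_jJ/2}w_j. \tag{4.2}$$

*In particular, the minimizer has rank $4$ if $\mathbb K=\mathbb R$ and $z\neq\pm1$, and rank $2$ otherwise.*

*Proof.* Write $M=\sum_jm_jw_jw_j^*$ with $m_j>0$ and an orthonormal basis $(w_j)$ of $V$. The $2\ell$ vectors $w_j,Jw_j$ are orthonormal. Let $\mathcal D$ be the space of matrices

$$D=\sum_j\big(a_j\,w_jw_j^*+b_j\,(Jw_j)(Jw_j)^*\big),\qquad a_j,b_j\in\mathbb R.$$

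For such $D$ we have $e^{sJD}w_j=\varphi_j(s)w_j+\psi_j(s)Jw_j$, where

$$\dot\varphi_j=-b_j\psi_j,\qquad\dot\psi_j=a_j\varphi_j,\qquad\varphi_j(0)=1,\qquad\psi_j(0)=0.$$

Since $\varphi_j$ is even and $\psi_j$ is odd, the mixed terms in $G_D(M)$ integrate to zero. Hence $G_D(M)\in\mathcal D$.

Now let $D$ be the orthogonal projection of $S$ onto $\mathcal D$. Then $\|D\|_F\le\|S\|_F<2$, and Lemma 4.1 gives

$$\|S-D\|_F\le\|S-G_D(M)\|_F=\|G_S(M)-G_D(M)\|_F\le0.89\,\|S-D\|_F.$$

So $S=D$. The equation $S=G_S(M)$ now reads

$$a_j=m_j\int_{-1/2}^{1/2}\varphi_j^2\,ds,\qquad b_j=m_j\int_{-1/2}^{1/2}\psi_j^2\,ds.$$

The first relation gives $a_j>0$. Then $\dot\psi_j(0)\ne0$, and the second gives $b_j>0$. Put $\omega=\sqrt{a_jb_j}<\sqrt2$ and $k=\sqrt{a_j/b_j}$, so that $\varphi_j=\cos\omega s$ and $\psi_j=k\sin\omega s$. Dividing the two relations, we obtain

$$k^2=\frac{\omega+\sin\omega}{k^2(\omega-\sin\omega)}.$$

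This is (3.1), so the $j$th term of $S$ equals $S(t_j,w_j)$ for some $t_j\in(0,\pi)$.

The vector $v=e^{JS/2}y$ is neutral and satisfies $Av=ze^{-JS/2}y$. Expanding $y$ in the $w_j$ and using (3.2) yields (4.2). □

## 5. Stability distances.

To compare a minimizer with the rank-one perturbations of Section 2, let $\alpha=t_1\ge\beta=t_2$, with $\beta=0$ if $\ell=1$. Put

$$\gamma=\alpha-\beta,\qquad w=e^{\beta J/2}w_1,\qquad T=I+2\tan(\gamma/2)Jww^*.$$

The matrix $T$ maps $e^{-\gamma J/2}w$ to $e^{\gamma J/2}w$ and fixes the plane of $w_2$ and $Jw_2$. By (4.2), we therefore have $Te^{\beta J}Av=zv$, and Lemma 2.2 applies. Undoing the normalization, we conclude that for some $\sigma=\pm1$ and $0\le\beta\le\alpha<\pi$,

$$\varepsilon_{\mathbb K}(A)^2=\Phi(\alpha)^2+\Phi(\beta)^2,\qquad\alpha\ge\beta+\gamma_{\mathbb K}(e^{\beta J}A^\sigma), \tag{5.1}$$

where $\beta=0$ if $\mathbb K=\mathbb C$.

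### 5.1. The complex distance.

**Theorem 5.1.** *Let $A$ be hyperbolic or strongly stable. Then $\varepsilon_{\mathbb C}(A)=\Phi(\tau)$, and the angle $\tau$ of (1.2) is given by*

$$\cot(\tau/2)=\max\{\mu_{\mathbb C}(A),\ \mu_{\mathbb C}(A^{-1})\}.$$

*For hyperbolic $A$, this equals $\max_{|z|=1}\|(zI+A)(zI-A)^{-1}\|_2$. Every minimizer has the form $\pm JS(\tau,w)$ with a neutral unit vector $w$.*

*Proof.* Let $\gamma_*=\min\{\gamma_{\mathbb C}(A),\gamma_{\mathbb C}(A^{-1})\}$. Lemma 2.1 and (2.3) show that $e^{\gamma_*J}A^\sigma$ is critical for one of the signs $\sigma$. By (1.3), $\tau\le\gamma_*$. Together with Lemma 3.3 and (5.1), this gives

$$\varepsilon_{\mathbb C}(A)\le\Phi(\tau)\le\Phi(\gamma_*)\le\varepsilon_{\mathbb C}(A).$$

Hence equality holds throughout, and $\tau=\gamma_*$ by Lemma 3.1. The expression for hyperbolic $A$ follows from $C_{A^{-1}}(z)=-C_A(\bar z)$. The last statement follows from Theorem 4.3. □

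A minimizer is obtained as follows. Choose $\sigma$ with $\gamma_{\mathbb C}(A^\sigma)=\tau$, and take $w$ from Lemma 2.1 for $B=A^\sigma$. By (2.1), $By$ is a multiple of $e^{-\tau J/2}w$, so $w$ is neutral. By (3.2), $\Omega=\sigma JS(\tau,w)$ is optimal.

In case (A), the problem thus reduces to a single $L_\infty$-norm computation, for which globally convergent level-set methods exist [BB90].

### 5.2. The real distance.

**Theorem 5.2.** *Let $A$ be real, and hyperbolic or strongly stable. Then*

$$\varepsilon_{\mathbb R}(A)^2=\min_{\sigma=\pm1}\ \min_{0\le\beta\le\tau}\ \Big\{\Phi(\beta)^2+\Phi\big(\beta+\gamma_{\mathbb R}(e^{\beta J}A^\sigma)\big)^2\Big\}. \tag{5.2}$$

*Proof.* By Lemma 3.3, the angles in (5.1) satisfy $2\Phi(\beta)^2\le\varepsilon_{\mathbb R}(A)^2\le2\Phi(\tau)^2$, so $\beta\le\tau$. Hence the expression in braces is at most $\varepsilon_{\mathbb R}(A)^2$ for one admissible pair $(\sigma,\beta)$. It remains to show that it is at least $\varepsilon_{\mathbb R}(A)^2$ for every pair.

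Let $B=e^{\beta J}A^\sigma$. If $B\notin\mathcal S$, then $\beta=\tau$ and the expression equals $2\Phi(\tau)^2$, so Lemma 3.3 applies.

Otherwise let $\gamma=\gamma_{\mathbb R}(B)$ and $\alpha=\beta+\gamma$. We may assume $\alpha<\pi$, so that $\mu=\cot(\gamma/2)>0$. Take $z$, the real unit vector $w$ and the neutral vector $y$ from Lemma 2.1. Then $C_B(z)w=\mu w+iq$ with real $q$, and (2.1) becomes

$$2zy=p_++iq,\qquad 2By=p_-+iq,\qquad p_\pm=(\mu I\pm J)w=\frac{e^{\pm\gamma J/2}w}{\sin(\gamma/2)}.$$

Both $zy$ and $By$ are neutral, which means $p_\pm^TJq=0$. Taking the sum and the difference shows that $q$ is orthogonal to $Jw$ and to $w$.

We can therefore apply Lemma 3.2 with $u_1=e^{-\beta J}p_-$, $u_2=e^{-\beta J}q$, $t_1=\alpha$ and $t_2=\beta$. It gives a real $S$ with $\|S\|_F^2\le\Phi(\alpha)^2+\Phi(\beta)^2$ and

$$2e^{JS}A^\sigma y=e^{JS}(u_1+iu_2)=e^{\gamma J}p_-+iq=2zy.$$

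So $e^{JS}A^\sigma$ is critical, and $e^{\sigma JS}A\notin\mathcal S$ by (1.3). □

The proof also produces a minimizer. For an optimal pair $(\sigma,\beta)$ with $B\in\mathcal S$, it is

$$\Omega=\sigma J\Big(S\big(\alpha,e^{-\beta J/2}w\big)+S\big(\beta,e^{-\beta J/2}q/\|q\|\big)\Big),$$

where the second term is omitted if $q=0$. For $B\notin\mathcal S$, it is the real matrix with $t_1=t_2=\pm\tau$ from the proof of Lemma 3.3.

**Corollary 5.3.** *For every real $A$ that is hyperbolic or strongly stable,*

$$\varepsilon_{\mathbb C}(A)\le\varepsilon_{\mathbb R}(A)\le\sqrt2\,\varepsilon_{\mathbb C}(A),\qquad\varepsilon_{\mathbb R}(A)\le\Phi(\pi/2)=1.910\ldots$$

*The two distances agree if and only if $\cot(\tau/2)=\max\{\|C_A(1)\|_2,\|C_A(-1)\|_2\}$. The bound $\varepsilon_{\mathbb C}(A)\le\Phi(\pi/2)$ also holds for complex $A\in\mathcal S$. Neither $\sqrt2$ nor $\Phi(\pi/2)$ can be replaced by a smaller constant.*

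*Proof.* The inequalities follow from Lemma 3.3 and Theorem 5.1. They also show that $\nu\le\cot(\tau/2)$, and that the distances agree if $\nu=\cot(\tau/2)$.

Conversely, let the distances agree. A real minimizer is then a complex minimizer, so it has rank 2 and angle $t_1=\tau$. Theorem 4.3 for $\mathbb K=\mathbb R$ gives $z=\pm1$. By (4.2), $C_{A^\sigma}(z)w_1=\cot(\tau/2)\,w_1$, and hence $\nu\ge\cot(\tau/2)$.

For $A=J$ we have $\tau=\pi/2$, so both distances equal $\Phi(\pi/2)$. The sharpness of $\sqrt2$ is shown by the following example. □

**Example 5.1.** Let $n=4$, and let $A$ act as $e^{\theta_jJ}$ on $\operatorname{span}\{e_j,Je_j\}$, with

$$\theta_1=\pi/2-\delta,\qquad\theta_2=-\pi/2-\delta,$$

and small $\delta>0$. The eigenvalues $e^{i\theta_j}$ have positive type and their conjugates have negative type. So $\tau=\delta$ and $\varepsilon_{\mathbb C}(A)=\Phi(\delta)$.

For $B=e^{\beta J}A$ with $0\le\beta<\delta$, the two closing gaps contain $i$ and $-i$. On the $j$th plane,

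$$\operatorname{Re}C_B(e^{i\phi})=\frac{\sin(\theta_j+\beta)}{\cos(\theta_j+\beta)-\cos\phi}\,I .$$

Thus $\operatorname{Re}C_B(\pm i)=\cot(\delta-\beta)\,I$, and $\gamma_{\mathbb R}(B)\ge2(\delta-\beta)$. The latter also holds for $\beta=\delta$.

For $B=e^{\beta J}A^{-1}$, the closing gaps contain $1$ and $-1$, and $\|C_B(\pm1)\|_2$ stays bounded as $\delta\to0$. So the terms with $\sigma=-1$ in (5.2) stay away from zero. For small $\delta$ we obtain

$$\varepsilon_{\mathbb R}(A)^2\ge\min_{0\le\beta\le\delta}\big\{\Phi(\beta)^2+\Phi(2\delta-\beta)^2\big\}=2\delta^2\big(1+O(\delta^2)\big).$$

Hence $\varepsilon_{\mathbb R}(A)/\varepsilon_{\mathbb C}(A)\to\sqrt2$ as $\delta\to0$.

## 6. Some applications.

### 6.1. Discrete algebraic Riccati equations.

In [GKL13, Section 6.1], the value $\varepsilon_{\mathbb C}$ of the associated hyperbolic symplectic matrix serves as a distance to unsolvability of the Riccati equation. For real data, Corollary 5.3 shows that it underestimates the real distance by a factor of at most $\sqrt2$.

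The example computed there also offers a consistency check. The reported complex perturbation, obtained for eigenvalues at distance about $10^{-4}$ from the unit circle, has norm $3.5977\cdot10^{-3}$. For a minimizer of this size, Theorem 5.1 and Lemma 3.1 give a second singular value of about $4\cdot10^{-9}$. So $J^{-1}\Omega$ should appear semidefinite of rank one, and its trace should equal its Frobenius norm up to sign. The printed diagonal entries add up to $3.5975\cdot10^{-3}$, which agrees within their rounding.

### 6.2. Stability of symplectic integrators.

Let $H$ be a real Hamiltonian matrix with strongly stable flow $e^{hH}$. Suppose a symplectic integrator has the propagation matrix $e^{\Omega}e^{hH}$ with real Hamiltonian $\Omega$. It is strongly stable whenever $\|\Omega\|_F<\varepsilon_{\mathbb R}(e^{hH})$. No larger bound on $\|\Omega\|_F$ guarantees this, and Theorem 5.2 gives the value of the bound.

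For uncoupled oscillators, where $H$ acts as $f_jJ$ on $\operatorname{span}\{e_j,Je_j\}$, we have

$$\tau=\tfrac12\min_{j,m}\ \operatorname{dist}\big(h(f_j+f_m),\,2\pi\mathbb Z\big).$$

The sharp tolerance then lies between $\Phi(\tau)$ and $\sqrt2\,\Phi(\tau)$. The lower value is attained for a single oscillator. The upper value is approached near the sum resonance of two oscillators in Example 5.1.
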